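# Which State Variables to Actuate When Failures Move: Tight Bounds for Systems with Distinct Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust minimal controllability problem asks where to place actuators so that a linear system survives the loss of a fixed set of them. We study the placement question for stabilization when the failed set changes at every step, without warning. We consider discrete-time systems with distinct eigenvalues and full state measurement, in which an actuator may drive any linear combination of the selected state variables. To each selection we attach a sequence of *rates*, computed from the unstable eigenvalues and the ranks of their left eigenvectors on the selected variables. The rates give the minimum number of actuators exactly for independent random failures, and up to an absolute constant for $s$ adversarial failures per step. The lower bounds hold against nonlinear controllers with memory. Given the eigenvalues, the eigenvectors and a feasible actuator budget, a greedy algorithm selects a number of variables within a factor $O(\log(n+H))$ of the minimum and exceeds the budget by at most a constant factor. Here $n$ is the state dimension and $H$ is the sum of the logarithms of the moduli of the unstable eigenvalues. A factor of order $\log n$ is unavoidable unless P = NP.

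## I. Introduction

Pequito, Ramos, Kar, Aguiar and Ramos [1] asked which state variables must be actuated if controllability is to survive $s$ actuator failures. For a matrix with distinct eigenvalues, their answer is a set multi-covering condition: the support of each left eigenvector must receive $s+1$ actuators.

This guarantees that a suitable control exists once the failed set is fixed and known. An attacker can instead change targets, and an intermittent fault gives no notice. The controller must then commit to a command before learning which actuators will execute it. This leads to the following question.

$\mathcal Q$: *Which state variables should be actuated, and by how many actuators, to stabilize a system whose failures move?*

Covering does not answer $\mathcal Q$. A selection that is optimal for covering can require exponentially many actuators, and two optimal selections can require very different numbers (Section V). We show that the answer depends on how much instability is carried by sets of left eigenvectors that have low *rank* on the selected variables.

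**Related Work:** Olshevsky [2] determined the logarithmic approximability of minimal controllability. The robust version [1] has been extended to selection from a given list of actuators [3] and studied for structured systems [4], with a failed set that is constant in time. Greedy placement under energy constraints appears in [5]. The overactuation needed when fixed actuators produce observed, uncontrolled inputs is studied in [6].

Unannounced losses are a classical topic in networked control. For one input, the thresholds for packet loss [7] and for sector uncertainty [8] depend on the product of the unstable eigenvalues. Scalar plants are treated in general in [9]. The closest multi-input results are those of Qiu, Gu and Chen [10], where channel capacities can be allocated freely, and of Chen, Wang and Qiu [11], who obtain a majorization condition in continuous time with a designed encoder and decoder. Given stabilizability, their conditions depend on the state matrix and not on which variables are actuated.

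We borrow several tools. Spreading a vector over a redundant frame with uniformly small coefficients is Kashin's representation, whose tolerance to lost coefficients was pointed out by Lyubarskii and Vershynin [12]. Our rates come from the principal partition of a weighted matroid [13]. Theorem 1 is a constrained relative of the Weyl–Horn theorem [14], and its rank conditions resemble those of Barthe [15]. The recursion in Lemma 3 adapts the Riccati recursion used for multiplicative noise. ∘

**Main Contributions**, all for systems with distinct eigenvalues, are: (*i*) a rank characterization of the stabilization certificates supported on a prescribed set of variables; (*ii*) for every such set, the exact number of actuators needed under random failures; (*iii*) for every such set, that number up to an absolute constant under adversarial failures; (*iv*) a greedy selection algorithm with a logarithmic guarantee and a constant-factor budget overrun, together with logarithmic hardness; and (*v*) an example in which dedicated inputs, optimal in [1], are exponentially worse than general ones. ∘

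Section II states the problems and Section III collects known facts. Section IV presents the results and Section V gives examples. Proofs are in the Appendix.

**Notation:** $\mathbb R^{\mathcal S}$ is the subspace of vectors supported on $\mathcal S\subseteq\{1,\dots,n\}$. The conjugate transpose is $\dagger$, the Euclidean and spectral norms are $\|\cdot\|$, and $z_+=\max(z,0)$. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$.

## II. Problems Statement

Let $A\in\mathbb R^{n\times n}$ and $B=[b_1\ \cdots\ b_p]\in\mathbb R^{n\times p}$, and consider
$$x(k+1)=Ax(k)+\sum_{j\notin\mathcal F(k)}b_ju_j(k).\tag{1}$$
We say that $B$ is *supported on* $\mathcal S$ if every $b_j$ lies in $\mathbb R^{\mathcal S}$. A *strategy* computes $u(k)$ as an arbitrary function of $x(0)$ and $\mathcal F(0),\dots,\mathcal F(k-1)$. We use two failure models.

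* **Random.** Each actuator belongs to $\mathcal F(k)$ with probability $\theta\in(0,1)$, independently over actuators and time. $B$ is *stabilizing* if, for every $x(0)$, some strategy gives $\mathbb E\|x(k)\|^2\to0$. We put $\kappa=(1-\theta)/\theta$.
* **Adversarial.** The sets $\mathcal F(k)$ are arbitrary subject to $|\mathcal F(k)|\le s$, where $s\ge1$. $B$ is *stabilizing* if, for every $x(0)$, some strategy gives $x(k)\to0$ uniformly over the failure sequences.

$\mathcal P_1$: Given $\mathcal S$, find the least number $p^*(\mathcal S)$ of columns of a stabilizing $B$ supported on $\mathcal S$.

$\mathcal P_2$: Given a budget $p$, find a smallest $\mathcal S$ with $p^*(\mathcal S)\le p$. We denote its size by $\mathrm{OPT}(p)$.

We keep the two assumptions of [1] and exclude the trivial case of a stable matrix.

**Assumption 1:** The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are distinct, and at least one has modulus at least $1$. ∘

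**Assumption 2** (used only for the algorithm)**:** The eigenvalues and left eigenvectors $v^i$, with $(v^i)^\dagger A=\lambda_i(v^i)^\dagger$, are given. Arithmetic, comparisons, $\exp$ and $\ln$ are exact and have unit cost. ∘

Assumption 1 is in force throughout.

## III. Preliminaries and Terminology

Let $\mathcal U=\{i:|\lambda_i|\ge1\}$. For $\mathcal I\subseteq\mathcal U$, let $V_{\mathcal I}$ have rows $(v^i)^\dagger$, $i\in\mathcal I$. Define
$$h(\mathcal I)=\sum_{i\in\mathcal I}\ln|\lambda_i|,\qquad H=h(\mathcal U),$$
and let $r_{\mathcal S}(\mathcal I)$ be the rank of the columns of $V_{\mathcal I}$ indexed by $\mathcal S$.

The set $\mathcal S$ *covers* if $r_{\mathcal S}(\{i\})=1$ for every $i\in\mathcal U$. If it does not, some unstable mode is unaffected by the inputs and $p^*(\mathcal S)=\infty$. In the adversarial model we also have $p^*(\mathcal S)>s$, since otherwise all actuators can fail forever.

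We use the following known results.

**Fact 1** ([16]). For all row sets $\mathcal I,\mathcal I'$ and column sets $\mathcal S,\mathcal S'$,
$$r_{\mathcal S\cap\mathcal S'}(\mathcal I\cup\mathcal I')+r_{\mathcal S\cup\mathcal S'}(\mathcal I\cap\mathcal I')\le r_{\mathcal S}(\mathcal I)+r_{\mathcal S'}(\mathcal I').$$
In particular, $r_{\mathcal S}$ is submodular. ⋄

**Fact 2** (a consequence of the Schur–Horn theorem [17]). A real positive semidefinite matrix of trace $p$ and rank at most $p$ equals $\sum_{j=1}^pb_jb_j^\top$ for some unit vectors $b_j$ in its range. ⋄

**Fact 3** ([18], [19]). Let $\xi,\xi_1,\dots,\xi_p$ be independent and uniform on $\{\pm1\}^d$.

(a) $\mathbb E|\xi^\top e|\ge\|e\|/\sqrt2$ for every $e\in\mathbb R^d$.

(b) By symmetrization and contraction,
$$\mathbb E\sup_{\|e\|\le1}\sum_j\big(\mathbb E|\xi_j^\top e|-|\xi_j^\top e|\big)\le2\sqrt{pd}.$$

(c) If $f$ is convex and $L$-Lipschitz, then $\Pr\{f(\xi)>\mathbb Ef(\xi)+z\}\le e^{-z^2/(8L^2)}$ for $z>0$. ⋄

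## IV. Minimal Actuation under Moving Failures

### A. The Rates of a Set of State Variables

For $t\ge0$, define
$$E_{\mathcal S}(t)=\max_{\mathcal I\subseteq\mathcal U}\big[h(\mathcal I)-t\,r_{\mathcal S}(\mathcal I)\big].$$
This function is convex and piecewise linear, with nonpositive integer slopes. If $\mathcal S$ covers, it vanishes for large $t$. It can then be written uniquely as
$$E_{\mathcal S}(t)=\sum_{j\ge1}(\ln\rho_j-t)_+,\qquad\rho_1\ge\rho_2\ge\dots\ge1,\tag{2}$$
with finitely many $\rho_j>1$. We call the $\rho_j$ the *rates* of $\mathcal S$.

The rates describe how evenly the selected variables can share the instability. A single covering variable has $\rho=(e^H,1,1,\dots)$. If all variables are selected, the rates are the unstable moduli.

A *profile* is a sequence $\sigma_1\ge\sigma_2\ge\dots\ge1$ with finitely many terms above $1$. The number of those terms is its *length*, and its *power* is $P(\sigma)=\sum_j(\sigma_j^2-1)$. For a fixed $\mathcal S$, the profile *dominates on* $\mathcal J\subseteq\mathcal U$ if
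$$h(\mathcal I)<\sum_{j\le r_{\mathcal S}(\mathcal I)}\ln\sigma_j\qquad\text{for every nonempty }\mathcal I\subseteq\mathcal J.\tag{3}$$

**Lemma 1.** Suppose that $\mathcal S$ covers.

(a) $\sum_j\ln\rho_j=H$, and $h(\mathcal I)\le\sum_{j\le r_{\mathcal S}(\mathcal I)}\ln\rho_j$ for all $\mathcal I\subseteq\mathcal U$.

(b) If $\rho_k>1$, there is a set $\mathcal J\subseteq\mathcal U$ with $r:=r_{\mathcal S}(\mathcal J)\ge k$ such that every profile $\sigma$ dominating on $\mathcal J$ satisfies $\sum_{j\le r}(\rho_j^2-1)\le P(\sigma)$. ⋄

The next theorem turns the rank conditions (3) into a Lyapunov inequality.

**Theorem 1.** A profile $\sigma$ dominates on $\mathcal U$ if and only if there are real matrices $X\succ0$ and $G\succeq0$ such that
$$AXA^\top\prec X+G,\qquad\operatorname{range}G\subseteq\mathbb R^{\mathcal S},$$
and the $j$-th largest eigenvalue of $X^{-1}G$ is at most $\sigma_j^2-1$ for every $j\le n$. ⋄

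### B. What Every Stabilizing Design Must Satisfy

We first bound what a controller can achieve in one step.

**Lemma 2.** Let $c_1,\dots,c_p\in\mathbb C^m$ span a subspace of dimension at most $r$. Let $\hat C$ have columns $c_j/\|c_j\|$, with zero columns left unchanged. Consider the inequality
$$\mathsf M\,\Big\|y+\sum_{j\notin\mathcal F}u_jc_j\Big\|^2\ge y^\dagger(I+G)^{-1}y\qquad\text{for all }y\in\mathbb C^m,\ u\in\mathbb R^p,\tag{4}$$
where $\mathsf M$ is the expectation over $\mathcal F$ in the random model and the maximum over $\mathcal F$ in the adversarial model.

(a) In the random model, (4) holds with $G=\kappa\hat C\hat C^\dagger$. For real data, equality is attained by a $u$ that is linear in $y$.

(b) In the adversarial model with $p>s$, (4) holds with $G=(16p/s)\hat C\hat C^\dagger$.

(c) In the setting of (b), (4) also holds for some $G\succeq0$ with range in the span of the $c_j$ and
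$$\operatorname{tr}G\le C_0\Big(1+\frac r\ell\Big)\frac{p^2}{s^2},\qquad\ell=1+\tfrac15\ln(p/s),$$
where $C_0$ is an absolute constant. ⋄

Iterating (4) gives the following necessary condition.

**Lemma 3.** Let $B\in\mathbb R^{n\times p}$ be stabilizing and supported on $\mathcal S$, and let $\emptyset\ne\mathcal J\subseteq\mathcal U$. Then some profile of length at most $p$ and power at most $\tau$ dominates on $\mathcal J$. Here $\tau=\kappa p$ in the random model, and
$$\tau=\min\Big\{\frac{16p^2}{s},\ C_0\Big(1+\frac{r_{\mathcal S}(\mathcal J)}{\ell}\Big)\frac{p^2}{s^2}\Big\}$$
in the adversarial model. ⋄

### C. The Exact Solution under Random Failures

Given $p\ge1$, put $\beta_j=\max(\rho_j,\nu)$ for $j\le p$, where $\nu\ge1$ is chosen so that $\sum_{j\le p}\ln\beta_j=H$. By Lemma 1(a), such a $\nu$ exists. The resulting $\beta_j$ are unique.

**Theorem 2.** Suppose that $\mathcal S$ covers. In the random model, the following are equivalent:

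(i) there is a stabilizing $B\in\mathbb R^{n\times p}$ supported on $\mathcal S$;

(ii) some profile of length at most $p$ and power at most $\kappa p$ dominates on $\mathcal U$;

(iii) $\theta\sum_{j\le p}\beta_j^2<p$.

When they hold, $B$ can be chosen so that a static linear feedback suffices. ⋄

For $p=1$, condition (iii) is the classical threshold $\theta e^{2H}<1$ [7].

### D. The Solution under Adversarial Failures

For a covering set $\mathcal S$ with rates $\rho$, let $q=1+\lfloor\ln\rho_1\rfloor$ and
$$\Phi(\mathcal S)=\frac{H}{\ln(2+H/s)}+\sqrt{s\sum_{j\ge1}(\rho_j^2-1)}+s\sqrt{\sum_{j\le q}\rho_j^2}.\tag{5}$$

**Theorem 3.** There are absolute constants $C_1,C_2\ge1$ such that, in the adversarial model, every covering set satisfies
$$\Phi(\mathcal S)/C_2\le p^*(\mathcal S)\le C_1\Phi(\mathcal S).$$
The upper bound is achieved with a static nonlinear feedback. The same feedback exponentially stabilizes $x(k+1)=Ax(k)+B(u(k)+a(k))$ whenever each $a(k)$ has at most $s$ nonzero entries and $\|a(k)\|_\infty\le2\|u(k)\|_\infty$. ⋄

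**Remark 1.** The last statement allows an attacked actuator to apply any value bounded by the largest current command. Tolerating such attacks therefore costs only a constant factor more than tolerating dropouts. ⋄

The design combines Theorem 1 with a weighted form of Kashin's representation.

**Lemma 4.** There is an absolute constant $C$ with the following property. Let $\sigma_1\ge\dots\ge\sigma_d\ge1$, $D=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ and $q'=1+\lfloor\ln\sigma_1\rfloor$. Suppose that
$$p\ge C\Big(d+\sqrt{s\textstyle\sum_{j\le d}\sigma_j^2}+s\sqrt{\textstyle\sum_{j\le\min(q',d)}\sigma_j^2}\Big).\tag{6}$$
If $\Xi$ is a $d\times p$ matrix of independent uniform signs, then with probability at least $1/2$ the matrix $B_0=(2/p)D\Xi$ satisfies:

(a) for every $w\in\mathbb R^d$ there is a $u$ with $B_0u=Dw$ and $\|u\|_\infty\le\|w\|$;

(b) $\|B_0a\|\le\frac12\|a\|_\infty$ for every $a$ with at most $s$ nonzero entries. ⋄

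### E. Selecting the State Variables

We now turn to $\mathcal P_2$. Define a convex penalty $\varphi$ on $[0,\infty)$ as follows.

* In the adversarial model, put $\chi=C_2p/s$ and, for $a\le\ln(3\chi)$,
$$\varphi(a)=\frac{e^{2a}-1}{s\chi^2}+\Big(\frac{e^{2a}}{\chi^2}-\frac3{1+\ln\chi}\Big)_+.$$
* In the random model, put $\varphi(a)=(e^{2a}-1)/(\kappa p)$ until this value reaches $4$.

In both cases, continue $\varphi$ along its final tangent. Then $\varphi(a)=\int(a-t)_+\,d\mu(t)$ for a finite nonnegative measure $\mu$ on $[0,\infty)$. For every $\mathcal S$, set
$$\Psi(\mathcal S)=\int E_{\mathcal S}(t)\,d\mu(t).$$
By (2), $\Psi(\mathcal S)=\sum_j\varphi(\ln\rho_j)$ when $\mathcal S$ covers.

**Algorithm 1.**

1. Start from $\mathcal S=\emptyset$. Until $\mathcal S$ covers, add a variable that covers the most uncovered modes of $\mathcal U$.
2. While $\Psi(\mathcal S)>3$, add a variable that decreases $\Psi$ the most.

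**Theorem 4.** Under Assumptions 1 and 2, in either model, suppose that some set is feasible for the budget $p$. Algorithm 1 uses a number of operations polynomial in $n$ and returns a set with
$$|\mathcal S|\le\big(2+\ln[n(36H+1)]\big)\,\mathrm{OPT}(p),\qquad p^*(\mathcal S)\lesssim p.\qquad\diamond$$

The first factor is $O(\log n)$ whenever the spectral radius is at most $e^{\mathrm{poly}(n)}$. This order cannot be improved, however much the budget is exceeded.

**Theorem 5.** There is a $c>0$ such that it is NP-hard to find a set with $p^*(\mathcal S)<\infty$ and $|\mathcal S|\le c\ln n\cdot\mathrm{OPT}(p)$. This holds with rational eigenvalues and eigenvectors, $H\le1$, constant $p$, and either $s=1$ or $\theta=1/2$. ⋄

## V. Illustrative Examples

### A. Two Optimal Covers

The five-state example of [1] has eigenvalues $2,4,6,8,10$. The corresponding left eigenvectors are the indicator vectors of $\{1,2,5\}$, $\{3,5\}$, $\{4\}$, $\{2\}$ and $\{1,3,4\}$. Both $\{2,3,4\}$ and $\{2,4,5\}$ are minimum covers. For $\theta=1/10$, Theorem 2 gives:

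| $\mathcal S$ | rates above $1$ | $p^*(\mathcal S)$ |
|---|---|---|
| $\{2,3,4\}$ | $16,\sqrt{240},\sqrt{240}$ | $82$ |
| $\{2,4,5\}$ | $60,8,8$ | $414$ |
| all five variables | $10,8,6,4,2$ | $24$ |

The second cover is costly because the eigenvectors for $6$ and $10$ are parallel on it.

### B. A Ring

Let $A$ be twice the cyclic shift on $n$ variables. For a fixed failed set, $s+1$ actuators on one variable preserve controllability.

Let $\mathcal S$ consist of $m$ consecutive variables. Vandermonde determinants give $r_{\mathcal S}(\mathcal I)=\min(|\mathcal I|,m)$, so there are $m$ rates equal to $2^{n/m}$. By Theorem 3,
$$p^*(\mathcal S)\asymp\frac n{\ln(2+n/s)}+2^{n/m}\Big(\sqrt{sm}+s\sqrt{\min(m,n/m)}\Big).$$
One variable now requires order $s2^n$ actuators. A polynomial budget requires $m=\Omega(n/\log n)$.

### C. Dedicated Inputs

An input is *dedicated* if its column of $B$ has one nonzero entry.

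**Proposition 1.** For every $n\ge2$ there is an $A$ satisfying Assumption 1 with the following property in the adversarial model with $s=1$. Some stabilizing $B$ has $O(n^2)$ nonzero entries, but every stabilizing $B$ with dedicated inputs has more than $2^n/6$ columns. ⋄

## VI. Conclusions and Further Research

For systems with distinct eigenvalues, the rates (2) play the role under moving failures that covering plays under fixed failures. They determine the necessary redundancy and lead to a greedy selection of state variables.

We have minimized the numbers of actuated variables and of actuators, but not the number of nonzero entries of $B$. That objective, repeated eigenvalues, and the sharp constants in Theorem 3 are not settled here.

## Appendix

We use three elementary observations. First, if $\sigma$ dominates on $\mathcal J$, then
$$h(\mathcal I)-t\,r_{\mathcal S}(\mathcal I)\le\sum_{j\le r_{\mathcal S}(\mathcal J)}(\ln\sigma_j-t)_+\qquad(\mathcal I\subseteq\mathcal J).\tag{7}$$
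Second, for $z>0$,
$$\int_{-\infty}^\infty4e^{2t}(\ln z-t)_+\,dt=z^2.\tag{8}$$
Third, let $X\succ0$ and $G\succeq0$, and let $g_1\ge g_2\ge\cdots$ be the eigenvalues of $X^{-1}G$, padded with zeros. If $V$ has full row rank and $\operatorname{rank}(VG)\le r$, then
$$\det\big(V(X+G)V^\dagger\big)\le\det(VXV^\dagger)\prod_{j\le r}(1+g_j).\tag{9}$$
Indeed, $(VXV^\dagger)^{-1}VGV^\dagger$ has at most $r$ nonzero eigenvalues, and by the Courant–Fischer theorem the $j$-th is at most $g_j$.

**Proof of Lemma 1.** (a) Set $t=0$ in (2) for the first claim. For the second, set $t=\ln\rho_{r+1}$ with $r=r_{\mathcal S}(\mathcal I)$. Then $h(\mathcal I)\le tr+E_{\mathcal S}(t)=\sum_{j\le r}\ln\rho_j$.

(b) Let $r$ be the last index with $\rho_r=\rho_k$. Choose $t_0\in(\ln\rho_{r+1},\ln\rho_r)$ and a set $\mathcal J$ attaining $E_{\mathcal S}(t_0)$. The slope of $E_{\mathcal S}$ at $t_0$ is $-r$. Hence $r_{\mathcal S}(\mathcal J)=r$ and $h(\mathcal J)=\sum_{j\le r}\ln\rho_j$.

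Let $t\ge t_0$ and let $\mathcal I$ attain $E_{\mathcal S}(t)$. The optimality of $\mathcal J$ and submodularity give
$$h(\mathcal I\setminus\mathcal J)\le t_0\big[r_{\mathcal S}(\mathcal I\cup\mathcal J)-r_{\mathcal S}(\mathcal J)\big]\le t\big[r_{\mathcal S}(\mathcal I)-r_{\mathcal S}(\mathcal I\cap\mathcal J)\big].$$
So $\mathcal I\cap\mathcal J$ also attains $E_{\mathcal S}(t)$, and (7) yields
$$\sum_{j\le r}(\ln\rho_j-t)_+\le\sum_{j\le r}(\ln\sigma_j-t)_+.$$
For $t<t_0$ the left side equals $h(\mathcal J)-rt$, so the inequality follows from (7) as well. Integrating as in (8) gives $\sum_{j\le r}\rho_j^2\le\sum_{j\le r}\sigma_j^2$. ∎

**Proof of Theorem 1.** Suppose that $X$ and $G$ exist. Multiply the matrix inequality by $V_{\mathcal I}$ and $V_{\mathcal I}^\dagger$, take determinants, and apply (9) with $r=r_{\mathcal S}(\mathcal I)$. This gives (3).

Conversely, let $\sigma$ dominate on $\mathcal U$ and have length $d$. By Assumption 1, $A$ has finitely many invariant subspaces $N\subseteq\mathbb R^n$. Choose generic $f_1,\dots,f_d\in\mathbb R^{\mathcal S}$ and put $L_j=\operatorname{span}(f_1,\dots,f_j)$. For each $N$, the image of $L_j$ in $\mathbb R^n/N$ then has dimension $\min(j,r_N)$, where $r_N$ is the dimension of the image of $\mathbb R^{\mathcal S}$.

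We claim that there are a symmetric $X$ and matrices $G_j\succeq0$ with range in $L_j$ such that
$$X+\sum_{j\le d}G_j-AXA^\top\succ0,\qquad X-\sum_{j\le d}\frac{G_j}{\sigma_j^2-1}\succ0.\tag{10}$$

Suppose not. The pairs of left-hand sides in (10) form a convex cone that misses the open cone of positive definite pairs. By separation, there are $Y,Z\succeq0$, not both zero, such that
$$\operatorname{tr}\big[X(Y+Z-A^\top YA)\big]+\sum_j\operatorname{tr}\Big[G_j\Big(Y-\frac Z{\sigma_j^2-1}\Big)\Big]\le0$$
for all admissible $X$ and $G_j$. Since $X$ is free, $A^\top YA=Y+Z$. In particular, $Y\ne0$. Taking $G_j=ff^\top$ gives
$$A^\top YA\succeq Y,\qquad(Af)^\top Y(Af)\ge\sigma_j^2f^\top Yf\quad(f\in L_j).\tag{11}$$

Let $N=\ker Y$. By (11), the preimage of $N$ under $A$ is contained in $N$. That preimage has dimension at least $\dim N$, so it equals $N$. Thus $N$ is invariant.

Equip $\mathbb R^n/N$ with the inner product $Y$, and let $\bar A$ be the induced map. By (11), all singular values of $\bar A$ are at least $1$, and hence so are the moduli of its eigenvalues. The complexification of $N^\perp$ is therefore spanned by the $v^i$ with $i$ in a nonempty set $\mathcal I\subseteq\mathcal U$. Moreover, $|\det\bar A|=e^{h(\mathcal I)}$ and $r_N=r_{\mathcal S}(\mathcal I)$.

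For $j\le\min(d,r_N)$, (11) shows that $\bar A$ expands a $j$-dimensional subspace by at least $\sigma_j$. Its $j$-th singular value is thus at least $\sigma_j$. Multiplying the singular values gives $h(\mathcal I)\ge\sum_{j\le r_N}\ln\sigma_j$, which contradicts (3). This proves (10).

Now $X\succ0$. Put $G=\sum_jG_j$. For $j\le d$, the matrix $\sum_{i<j}G_i$ has rank at most $j-1$, while $\sum_{i\ge j}G_i\preceq(\sigma_j^2-1)X$. Hence the $j$-th eigenvalue of $X^{-1}G$ is at most $\sigma_j^2-1$. For $j>d$ it is zero, because $\operatorname{range}G\subseteq L_d$. ∎

**Proof of Lemma 2.** For any matrix $W$,
$$\min_\zeta\big(\|y+W\zeta\|^2+\|\zeta\|^2\big)=y^\dagger(I+WW^\dagger)^{-1}y.\tag{12}$$

(a) The expectation equals
$$\Big\|y+(1-\theta)\sum_ju_jc_j\Big\|^2+\theta(1-\theta)\sum_ju_j^2\|c_j\|^2.$$
Apply (12) with $W=\sqrt\kappa\,\hat C$ and $\zeta_j=\sqrt{\theta(1-\theta)}\,u_j\|c_j\|$. For real data the minimizer is real and linear in $y$.

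For the adversarial model, put $w_j=u_jc_j$ and $w_{\mathcal F}=\sum_{j\in\mathcal F}w_j$. Let $\Delta=\max_{|\mathcal F|\le s}\|w_{\mathcal F}\|$ be attained at $\mathcal F^*$, and put $w'=\sum_jw_j-\frac12w_{\mathcal F^*}$. Averaging over the two failure sets $\emptyset$ and $\mathcal F^*$ shows that the left side of (4) is at least
$$\|y+w'\|^2+\Delta^2/4.$$
By (12), it suffices to find a matrix $W$, independent of $u$, such that $w'=W\zeta$ for some $\zeta$ with $\|\zeta\|\le\Delta/2$. We then take $G=WW^\dagger$. We may assume $\Delta>0$.

(b) If $|\mathcal F|=s$, every signed sum of the $w_j$ over $\mathcal F$ has norm at most $2\Delta$. Averaging over signs gives $\sum_{j\in\mathcal F}\|w_j\|^2\le4\Delta^2$. Averaging over $\mathcal F$ gives $\sum_j\|w_j\|^2\le4\Delta^2p/s$. Thus $w'=\hat C\alpha$ with $\|\alpha\|\le2\Delta\sqrt{p/s}$, and $W=4\sqrt{p/s}\,\hat C$ works.

(c) View the span of the $c_j$ as a real Euclidean space of dimension at most $2r$. Let $g$ be a standard Gaussian vector in it and $e$ a unit vector. Since $\ell\ge1$,
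$$\Pr\{\sqrt\ell\le\langle g,e\rangle\le\sqrt\ell+1\}\ge e^{-2\ell}/\sqrt{2\pi}.$$
Independently, the part of $g$ orthogonal to $e$ has squared norm at most $4r$ with probability at least $1/2$. With $K=2\sqrt{1+r/\ell}$, it follows that
$$\Pr\{\langle g/\|g\|,e\rangle\ge1/K\}\ge e^{-4\ell}.$$

Let $\mathcal L=\{j:\|w_j\|>K\Delta/s\}$. If $|\mathcal L|\ge se^{4\ell}$, then by averaging some unit vector has inner product greater than $\Delta/s$ with $s$ of the $w_j$. This contradicts the definition of $\Delta$. So $\mathcal L$ splits into at most $e^{4\ell}+1$ sets of size at most $s$, and
$$w'=\big(w_{\mathcal L}-\tfrac12w_{\mathcal F^*}\big)+\hat C\alpha,\qquad\big\|w_{\mathcal L}-\tfrac12w_{\mathcal F^*}\big\|\le2e^{4\ell}\Delta,\qquad\|\alpha\|\le\sqrt p\,K\Delta/s.$$
With $\Pi$ the orthogonal projection onto the span, the block matrix
$$W=\sqrt8\,\big[\,2e^{4\ell}\Pi\quad(\sqrt p\,K/s)\hat C\,\big]$$
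works, and $\operatorname{tr}WW^\dagger\le32re^{8\ell}+32(1+r/\ell)p^2/s^2$. Finally, $\ell e^{8\ell}\le e^{9\ell}\le e^9p^2/s^2$. ∎

**Proof of Lemma 3.** Put $z=V_{\mathcal J}x$, $c_j=V_{\mathcal J}b_j$ and $\Lambda=\operatorname{diag}(\lambda_i)_{i\in\mathcal J}$. Then
$$z(k+1)=\Lambda z(k)+\sum_{j\notin\mathcal F(k)}u_j(k)c_j.$$

Start with $X_0=I$. Given $X_k\succ0$, apply Lemma 2 to the vectors $X_k^{-1/2}c_j$ to obtain a matrix $\tilde G_k$ of trace at most $\tau$. Set
$$G_k=X_k^{1/2}\tilde G_kX_k^{1/2},\qquad X_{k+1}=\Lambda^{-1}(X_k+G_k)(\Lambda^\dagger)^{-1}.$$
The range of $G_k$ lies in the span of the $c_j$. By (4), for every state $z$ and every command, the next state $z'$ satisfies
$$\mathsf M\,z'^\dagger X_k^{-1}z'\ge(\Lambda z)^\dagger(X_k+G_k)^{-1}\Lambda z=z^\dagger X_{k+1}^{-1}z.$$

Iterate this inequality over a horizon $T$. Under every strategy, the expected or worst-case value of $\|z(T)\|^2$ is at least $z(0)^\dagger X_T^{-1}z(0)$. Since $B$ is stabilizing and the possible vectors $z(0)$ span $\mathbb C^{\mathcal J}$, we get $X_T^{-1}\to0$. Fix $T$ with $X_T\succ I$.

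Let $g_{k,1}\ge g_{k,2}\ge\cdots$ be the eigenvalues of $X_k^{-1}G_k$, padded with zeros, and define
$$\sigma_j^2=1+\frac1T\sum_{k<T}g_{k,j}.$$
This profile has length at most $p$ and power at most $\tau$.

For nonempty $\mathcal I\subseteq\mathcal J$, the rows of $G_k$ indexed by $\mathcal I$ have rank at most $r_{\mathcal S}(\mathcal I)$. Let $d_k$ be the principal minor of $X_k$ on $\mathcal I$. By (9),
$$\ln d_{k+1}\le\ln d_k-2h(\mathcal I)+\sum_{j\le r_{\mathcal S}(\mathcal I)}\ln(1+g_{k,j}).$$
Sum over $k<T$, and use $d_T>1=d_0$ and the concavity of the logarithm. This gives (3). ∎

**Proof of Theorem 2.** Lemma 3 gives (i)⇒(ii).

(ii)⇒(i). Take $X$ and $G$ from Theorem 1, and change coordinates so that $X=I$. Then $\operatorname{rank}G\le p$ and $\operatorname{tr}G\le\kappa p$. Also $G\ne0$, since $A$ is not stable. Scale $G$ up to trace $\kappa p$. By Fact 2, $G=\kappa\sum_jb_jb_j^\top$ with unit vectors $b_j\in\operatorname{range}G$. Since $AA^\top\prec I+G$,
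$$\gamma:=\|(I+G)^{-1/2}A\|<1.$$
Lemma 2(a), with $y=Ax$, gives a linear feedback for which $\mathbb E\|x(k+1)\|^2\le\gamma^2\,\mathbb E\|x(k)\|^2$.

(ii)⇒(iii). We compare $\sum_{j\le p}(\ln\beta_j-t)_+$ with $\sum_{j\le p}(\ln\sigma_j-t)_+$. For $t\ge\ln\nu$, the first is at most $E_{\mathcal S}(t)$, which is at most the second by (7). For $t<\ln\nu$, the first equals $H-pt$, which is strictly less than the second by (3). Now (8) gives
$$\sum_{j\le p}\beta_j^2<\sum_{j\le p}\sigma_j^2\le p+\kappa p=p/\theta.$$

(iii)⇒(ii). Take $\sigma_j=(1+\eta)\beta_j$ for $j\le p$, with $\eta>0$ small enough that $P(\sigma)\le\kappa p$. Condition (3) follows from Lemma 1(a) when $1\le r_{\mathcal S}(\mathcal I)\le p$, and from $\sum_{j\le p}\ln\beta_j=H$ otherwise. ∎

**Proof of Lemma 4.** Let $\xi_j$ be the columns of $\Xi$. Comparing support functions shows that (a) is equivalent to $\sum_j|\xi_j^\top e|\ge p/2$ for every unit vector $e$. By Fact 3(a),(b) and Markov's inequality, with probability at least $3/4$ all these sums are at least $p/\sqrt2-8\sqrt{pd}$. This suffices if $C\ge1600$.

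By convexity, it is enough to prove (b) for $a\in\{0,\pm1\}^p$ with exactly $s$ nonzero entries. There are at most $(2ep/s)^s$ such vectors. Put $y^2=\sum_{j\le\min(q',d)}\sigma_j^2$.

The first $\min(q',d)$ coordinates of $D\Xi a$ have norm at most $sy$. The norm of the remaining coordinates, if there are any, is a convex function of $\Xi$. Its mean is at most $(s\sum_j\sigma_j^2)^{1/2}\le p/C$, and its Lipschitz constant is at most $\sigma_{q'+1}\sqrt s\le y\sqrt{s/q'}$. By Fact 3(c) and a union bound, with probability at least $3/4$ every such $a$ satisfies
$$\|D\Xi a\|\le sy+\frac pC+sy\sqrt{\frac{8\ln(8ep/s)}{q'}}.$$

Write $p=\omega sy$, so that $\omega\ge C$. Since $y\le\sqrt{q'}\,e^{q'}\le e^{2q'}$, we have $\ln(8ep/s)/q'\le\ln(8e\omega)+2$. Therefore
$$\|B_0a\|\le\frac2C+\frac{2+2\sqrt{8\ln(8e\omega)+16}}\omega,$$
which is at most $1/2$ when $C$ is large. ∎

**Proof of Theorem 3.** *Lower bound.* Let $B$ be stabilizing, supported on $\mathcal S$, with $p>s$ columns. We bound each term of (5).

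Lemma 3 with $\mathcal J=\mathcal U$, together with concavity, gives $2H\le p\ln(1+16p/s)$. If $p\le H$, this is at most $4p\ln(2+H/s)$. So the first term of (5) is at most $2p$. The same bound is immediate if $p>H$.

If $\rho_1=1$, the other two terms are $0$ and $s$. Otherwise, apply Lemma 1(b) to the last $k$ with $\rho_k>1$, and then Lemma 3. This gives $P(\rho)\le16p^2/s$, so the second term is at most $4p$.

For any $k$ with $\rho_k>1$, take $\mathcal J$ and $r\ge k$ from Lemma 1(b). The rates are nonincreasing, so Lemma 3 gives
$$\sum_{j\le k}(\rho_j^2-1)\le\frac kr\sum_{j\le r}(\rho_j^2-1)\le C_0\Big(1+\frac k\ell\Big)\frac{p^2}{s^2}.$$
The resulting bound persists for all larger $k$. Taking $k=1$ gives $\rho_1\lesssim p/s$, and hence $q\lesssim\ell\le p/s$. Taking $k=q$ gives $\sum_{j\le q}\rho_j^2\lesssim p^2/s^2$. Thus $\Phi(\mathcal S)\lesssim p$.

*Upper bound: choice of a profile.* Write $\Phi=\Phi(\mathcal S)$ and $\psi=\Phi/s\ge\rho_1$. Put
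$$d=\lceil5\Phi\rceil,\qquad\sigma_j=\max\big(2\rho_j,\sqrt{2\psi}\big)\quad(j\le d).$$
We have $2+H/s\le4\psi^2$. This is clear if $H/s\le2$. Otherwise it follows from
$$\psi\ge\frac{H/s}{\ln(2+H/s)}\ge\tfrac12\sqrt{2+H/s}.$$
Consequently $H\le2\Phi\ln(2\psi)<d\ln\sqrt{2\psi}$. This proves (3) when $r_{\mathcal S}(\mathcal I)>d$, and Lemma 1(a) proves it in the other cases. So $\sigma$ dominates on $\mathcal U$.

Next we bound the right side of (6). We have $d\le6\Phi$ and
$$\sum_{j\le d}\sigma_j^2\le4P(\rho)+d(4+2\psi)\le40\Phi^2/s.$$
Also $q'\le\sigma_1\le2\psi$. If $\sigma_1=\sqrt{2\psi}$, the last sum in (6) is at most $4\psi^2$. Otherwise $q'\le2q$, and that sum is at most $8\psi^2+2\psi q'\le12\psi^2$. Hence (6) holds for some integer $p\lesssim\Phi$.

*Upper bound: the design.* Take $X$ and $G$ from Theorem 1, and change coordinates so that $X=I$. Let $L=\operatorname{range}G$, whose dimension $d'$ satisfies $1\le d'\le d$. Let $R=(I+G)^{1/2}$. Then $\gamma:=\|R^{-1}A\|<1$, and $R$ is the identity on $L^\perp$. On $L$, its ordered eigenvalues are at most $\sigma_1,\dots,\sigma_{d'}$.

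Apply Lemma 4 to $\sigma_1,\dots,\sigma_{d'}$ in an orthonormal eigenbasis of $R$ on $L$. This gives a matrix $B$ with $p$ columns in $L$. In the original coordinates it is supported on $\mathcal S$.

Given $x$, write $R^{-1}Ax=w+w^\perp$ with $w\in L$ and $w^\perp\in L^\perp$. Then $Ax=Rw+w^\perp$. By Lemma 4(a), we can choose $u$ with $Bu=-Rw$ and $\|u\|_\infty\le\|w\|$. The next state is $w^\perp+Ba$. Here $Ba\in L$, and $\|Ba\|\le\|w\|$ by Lemma 4(b). Therefore
$$\|w^\perp+Ba\|^2\le\|w^\perp\|^2+\|w\|^2\le\gamma^2\|x\|^2.$$
Dropouts are the special case $a_j=-u_j$ for $j\in\mathcal F$. ∎

**Proof of Theorem 4.** Let $\mathcal S^*$ be optimal for $\mathcal P_2$ and put $k=|\mathcal S^*|$.

*Supermodularity.* The function $E_{\mathcal S}(t)$ is nonincreasing in $\mathcal S$. Apply Fact 1 to sets attaining $E_{\mathcal S}(t)$ and $E_{\mathcal S'}(t)$. Since $h$ is additive,
$$E_{\mathcal S}(t)+E_{\mathcal S'}(t)\le E_{\mathcal S\cap\mathcal S'}(t)+E_{\mathcal S\cup\mathcal S'}(t).$$
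Thus $\Psi$ is nonincreasing and supermodular. We next verify three properties in each model:

1. $\Psi(\emptyset)\le36H+1$.
2. $\Psi(\mathcal S^*)\le2$.
3. If $\mathcal S$ covers and $\Psi(\mathcal S)\le3$, then $p^*(\mathcal S)\lesssim p$.

Since $E_\emptyset\equiv H$, the value $\Psi(\emptyset)$ is $H$ times the final slope of $\varphi$.

*Adversarial model.* The final slope is at most $36$, which gives property 1.

By Theorem 3, $\Phi(\mathcal S^*)\le s\chi$. The rates of $\mathcal S^*$ thus satisfy $P(\rho)\le s\chi^2$ and $\sum_{j\le q}\rho_j^2\le\chi^2$. The first term of $\varphi$ contributes at most $1$ to $\Psi(\mathcal S^*)$. If $\rho_1^2\le\chi$, the second contributes nothing, because $1+\ln\chi\le\chi$. Otherwise $q\ge(1+\ln\chi)/3$, so for $j\ge q$,
$$\rho_j^2\le\chi^2/q\le3\chi^2/(1+\ln\chi).$$
Only indices below $q$ then contribute to the second term, for a total of at most $1$. This proves property 2.

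For property 3, note that $\varphi(\ln(3\chi))\ge6$. Hence the rates of $\mathcal S$ satisfy $\rho_1<3\chi$ and $q\le3(1+\ln\chi)$. It follows that $P(\rho)\le3s\chi^2$ and
$$\sum_{j\le q}\rho_j^2\le3\chi^2+\frac{3q\chi^2}{1+\ln\chi}\le12\chi^2.$$
The first term of (5) does not depend on the set, so it is at most $s\chi$. Thus $\Phi(\mathcal S)\le7s\chi$, and Theorem 3 applies.

*Random model.* Theorem 2(ii) gives $2H<p\ln(1+\kappa)\le\kappa p$. The final slope is $8+2/(\kappa p)$, which gives property 1. Theorem 2(ii) and Lemma 1(b) give $P(\rho)\le\kappa p$ for $\mathcal S^*$, which gives property 2.

Under the hypothesis of property 3, $P(\rho)\le3\kappa p$. For small $\eta>0$, the profile
$$\sigma_j=(1+\eta)\max\big(\rho_j,\sqrt{1+\kappa}\big)\quad(j\le p)$$
dominates on $\mathcal U$ and has power at most $5\kappa p$. By Theorem 2, $p^*(\mathcal S)\le5p$.

*Size of the output.* Since $\mathcal S^*$ covers, the greedy covering step adds at most $k(1+\ln n)$ variables. For step 2 we use the standard argument of [20]. By supermodularity and property 2,
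$$\sum_{l\in\mathcal S^*}\big[\Psi(\mathcal S)-\Psi(\mathcal S\cup\{l\})\big]\ge\Psi(\mathcal S)-\Psi(\mathcal S\cup\mathcal S^*)\ge\Psi(\mathcal S)-2.$$
Each iteration therefore multiplies $\Psi-2$ by at most $1-1/k$. By property 1, there are at most $k(1+\ln(36H+1))$ iterations. Property 3 gives the bound on $p^*(\mathcal S)$.

*Running time.* Evaluating $E_{\mathcal S}(t)$, together with a maximizing set, is a submodular minimization and takes strongly polynomial time [13]. The maximizing set supplies a supporting line. Since $E_{\mathcal S}$ has at most $n+1$ linear pieces, repeatedly evaluating it at intersections of supporting lines finds all pieces with $O(n)$ evaluations. The integral defining $\Psi$ is then elementary. The algorithm evaluates $\Psi$ at most $O(n^2)$ times. ∎

**Proof of Theorem 5.** Take a hitting set instance with nonempty sets $\mathcal T_1,\dots,\mathcal T_m\subseteq\{1,\dots,k\}$, and put $n=k+m$. Let $e_l$ denote the standard basis vectors. Define the rational matrix $A$ by the following left eigenvectors:

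* $e_l$, with eigenvalue $l/(k+1)$, for $l\le k$;
* $e_{k+i}+\sum_{l\in\mathcal T_i}e_l$, with eigenvalue $1+i/m^2$, for $i\le m$.

Then $H\le1$. A set covers exactly when, for each $i$, it meets $\mathcal T_i$ or contains $k+i$. Replacing $k+i$ by an element of $\mathcal T_i$ turns it into a hitting set that is no larger.

For $s=1$, every covering set has $\Phi\le8$, so it is feasible for $p=\lceil8C_1\rceil$. For $\theta=1/2$, the profile $(\sqrt8,1,1,\dots)$ dominates, so every covering set is feasible for $p=7$. In both cases $\mathrm{OPT}(p)$ is the minimum size of a hitting set. Any set with $p^*(\mathcal S)<\infty$ covers. The result follows because hitting set is NP-hard to approximate within a constant times the logarithm of the instance size [21]. ∎

**Proof of Proposition 1.** Define $A_0e_i=2e_{i+1}$ for $i<n$ and $A_0e_n=2^{n+1}e_1$. Its characteristic polynomial is $\lambda^n-4^n$, and
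$$A_0A_0^\top=\operatorname{diag}(4^{n+1},4,\dots,4).$$
Let $Q$ have columns $e_1+2^{-n}e_l$ for $l=1,\dots,n$, and put $A=Q^{-1}A_0Q$. With all variables selected there are $n$ rates equal to $4$. Theorem 3 then gives a stabilizing matrix with $O(n)$ columns.

Now consider $p>1$ dedicated inputs, in the coordinates $z=Qx$. Each normalized column $\hat c_j$ of $QB$ satisfies $\hat c_j\hat c_j^\top\preceq2e_1e_1^\top+2\cdot4^{-n}I$. If $p\le2^n/6$, the matrix $G$ of Lemma 2(b) therefore satisfies
$$I+G\preceq2I+4^ne_1e_1^\top\preceq A_0A_0^\top.$$
By (4), the adversary can keep $\|z(k)\|$ nondecreasing under every strategy. Hence $B$ is not stabilizing. ∎
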